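# How Much Can an Auxiliary Network Improve Large Covariance Matrix Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies operator-norm estimation of a sparse $N\times N$ covariance matrix from $T$ dependent observations and a noisy network that points to its large entries. Ge, Li, Linton, Liu and Su (2026) obtained a rate that is linear in the number $c_0$ of large entries per row. We show that ordinary thresholding attains their rate with no network. We then construct an estimator whose error grows like $\sqrt{c_0}$, up to logarithms, when the network is accurate and the small entries are negligible. The bound accounts separately for false links, missed links and small entries. It assumes exponential-type tails and mixing, a bounded spectrum, $\log N$ at most a small power of $T$, and links that are independent of each other and of the data. When Gaussian tails are allowed, a lower bound matches it up to constants in a sparse regime, roughly $\log N\lesssim c_0\ll\sqrt{\min(N,T)}$. In that regime we obtain a necessary and sufficient condition for the network to improve the minimax rate. A network that misses most large entries can still do so if it finds them with a common, known probability.

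**Keywords:** Auxiliary network; sparse covariance matrix; minimax rate; thresholding; strong mixing

**JEL Classification:** C13, C55, C58

## 1 Introduction

Let $\Sigma$ be the covariance matrix of an $N$-dimensional stationary series observed for $T$ periods, such as the idiosyncratic returns of $N$ assets. When $N$ is large, estimation requires structure, and sparsity is the usual choice. There is often a second source of information: a network, built from industry codes, analyst coverage or news, whose links tend to fall on the large entries of $\Sigma$. This paper asks how far such a network can reduce the estimation error, and how accurate it has to be.

Ge et al. (2026) formulated a model for this problem. A correlation is large if its absolute value exceeds a level $\lambda$. Each row has at most $c_0$ large entries, and the $q$-th powers of the remaining absolute correlations sum to at most $c_0$. The network has false positive probability $\varrho_0$ and false negative probability $\varrho_1$, except on a gray region of correlations near $\lambda$. With $\tau=\sqrt{(\log N)/T}$, their Theorem 1 gives Network-Guided Thresholding the operator-norm rate

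$$c_0(\lambda^{1-q}+\tau)+\sqrt{\lambda c_0\varrho_1+\tau N\varrho_0}.\tag{1}$$

We prove three results. The first is a benchmark. Put $\zeta=c_0\min(\lambda,\tau)^{1-q}$. On the same class, thresholding without a network has error $O_P(c_0\tau+\zeta)$, which is never of larger order than (1). The bound (1) therefore does not measure the value of the network.

The second result is a faster estimator. We allow the network to find large entries with probabilities between $\pi(1-\eta)$ and a known number $\pi$. The error rates of Ge et al. correspond to $\pi=1$ and $\eta=\varrho_1$. Let $s$ be $c_0$ plus the number of gray entries per row, and define

$$\psi=\tau\sqrt{s\Big(h(s)+\frac1\pi\Big)}+\eta s\tau+s\sqrt{\frac1T\log\Big(1+\frac{N\varrho_0}{\pi^2s^2}\Big)}+\zeta,\tag{2}$$

where $h(s)$ is an explicit power of $\log(es)$ determined by the tail and mixing exponents. Theorem 1 gives the rate $\min\{s\tau+\zeta,\psi\}$, apart from two explicit remainder terms. It requires independent links, a growth condition on $\log N$, and $\varrho_0$ below a negative power of $\log N$. The estimator does not use $c_0$, $q$, $\lambda$, $\eta$ or $\varrho_0$.

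The third result is that this rate cannot be improved in a sparse regime, even by a logarithm (Theorem 2 and Corollary 1). The regime requires $s\asymp c_0$, $\pi c_0\ge\log N$, an effective row sparsity of at most $N^{1/2-\epsilon}$, and $c_0\tau+\zeta$ small. The class of distributions must allow Gaussian tails. Both remainder terms are then absorbed.

**Related literature.** Thresholding was analyzed by Bickel and Levina (2008) and extended to factor residuals by Fan et al. (2011). Cai and Zhou (2012) proved its optimality without side information. Four of our five lower bounds extend their row-by-row testing argument to the joint law of the data and the network. Fan et al. (2016) and Bien (2019) regularize covariance matrices with a given graph, and Banerjee et al. (2020) use side information to estimate sparse means.

Square-root dependence on the sparsity is known when the retained entries are fixed in advance and the data are independent (Levina and Vershynin, 2012; Chen et al., 2012). Our use of matrix concentration follows Chen et al. Those results leave the bias of the retained pattern unspecified, so they do not determine the cost of network errors.

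Several other ideas are borrowed. The function $s\sqrt{\log(1+m/s^2)}$ and the associated low threshold come from the estimation of sparse linear functionals (Collier et al., 2017). Deshpande and Montanari (2016) use low covariance thresholds in sparse PCA. Inverse-probability weighting is due to Horvitz and Thompson (1952), and Achlioptas and McSherry (2007) used it to preserve the spectrum of a subsampled matrix. Our selection rule follows Goldenshluger and Lepski (2011).

Section 2 describes the model, Section 3 defines the estimator, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

**Notation:** $\|M\|$ is the operator norm and $\|M\|_{p,\infty}$ is the largest $\ell_p$ norm of a row. Thus $\|M\|\le\|M\|_{1,\infty}$ for symmetric $M$. The entrywise product is $\circ$. Positive constants $C,c$ may change between lines. They depend only on the constants in Assumption 1, the tuning constants, and the number $\epsilon$ in Theorem 2. All statements are for sufficiently large $N$ and $T$.

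## 2 Covariance Matrix and Network Information

### 2.1 Conditional Sparsity

We observe returns $y_t\in\mathbb R^N$ and factors $f_t\in\mathbb R^K$, $t=1,\dots,T$, with

$$y_t=\beta_0+Bf_t+u_t.$$

The case $K=0$ is allowed. The target is $\Sigma=[\sigma_{ij}]=\operatorname{Cov}(u_t)$, whose correlations are $r_{ij}$. For an integer $c_0\ge1$ and $q,\lambda\in[0,1)$, we use the class of Ge et al.:

$$\mathcal U=\Big\{\Sigma:\ \max_i\sum_jI_{\{|r_{ij}|>\lambda\}}\le c_0,\quad\max_i\sum_j|r_{ij}|^qI_{\{0<|r_{ij}|\le\lambda\}}\le c_0\Big\}.$$

Write $\lambda_*=\min(\lambda,\tau)$, so that $\zeta=c_0\lambda_*^{1-q}$. Exact sparsity is the case $q=\lambda=0$.

### 2.2 Observation Probability

The network is a symmetric $0$–$1$ matrix $\widehat L$ with link probabilities $P_{ij}=P(\widehat L_{ij}=1)$. Its diagonal is set to zero.

**Definition 1.** *Let $\pi\in(0,1]$, $\eta\in[0,1]$, $\varrho_0\in[0,\pi]$, and let $Q\ge0$ be an integer. The network has quality $(\pi,\eta,\varrho_0,Q)$ if the following hold.*

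*(a) The links $\widehat L_{ij}$, $i<j$, are independent of each other and of $\{u_t,f_t\}$, and $P_{ij}\le\pi$.*

*(b) There is a symmetric set of off-diagonal pairs, called gray, with at most $Q$ per row and $|r_{ij}|\le2\lambda$ for each. Any other pair is called large if $|r_{ij}|>\lambda$ and small otherwise.*

*(c) Small pairs have $P_{ij}\le\varrho_0$, and for every $i$,*

$$\sum_{j\ne i:\ (i,j)\text{ large}}(1-P_{ij}/\pi)\le\eta c_0.$$

We put $s=c_0+Q$.

**Remark:** Ge et al. take $P_{ij}=g(|r_{ij}|)$ and specify only these marginal probabilities. With independent links, their model has quality $(1,\varrho_1,\varrho_0,Q)$. A network with dependent links, such as an industry classification, can be handled by conditioning on it, provided it is independent of the returns. One then takes $\pi=1$ and $\varrho_0=0$, declares the false links gray, and lets $\eta c_0$ bound the number of missed links per row.

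## 3 The Network-Guided Estimator

Take the first and the last $T_1=\lfloor(T-\sqrt T)/2\rfloor$ observations. In each subsample, regress $y_t$ on $(1,f_t)$ by OLS. Let $\widehat\Sigma^{(1)}$ and $\widehat\Sigma^{(2)}$ be the residual covariance matrices, with divisor $T_1$. The first selects entries and the second estimates them.

Let $\bar k=\lceil\log N\rceil$ and $t_k=A\sqrt{k/T}$ for $k=0,\dots,\bar k$. Define

$$H_{ij}=I_{\{|\widehat\sigma^{(1)}_{ij}|\ge t_{\bar k}\}},\qquad F_{k,ij}=I_{\{t_k\le|\widehat\sigma^{(1)}_{ij}|<t_{\bar k}\}},$$

$$\widehat\Sigma_k=\big(H+\pi^{-1}\widehat L\circ F_k\big)\circ\widehat\Sigma^{(2)}.\tag{3}$$

Entries above the usual threshold $t_{\bar k}$ are always kept. A linked entry need only pass the lower threshold $t_k$, and it is reweighted to compensate for the links that were missed. The last candidate $\widehat\Sigma_{\bar k}$ ignores the network.

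To choose $k$, put $V_{\bar k}=0$ and, for $k<\bar k$,

$$d_k=\log^2N+\max_i\sum_j\widehat L_{ij}F_{k,ij}\big(1+T(\widehat\sigma^{(2)}_{ij})^2\big),\qquad V_k=\frac{A'}\pi\Big(\sqrt{\frac{d_k}T}+\frac{\Gamma d_k}T\Big),$$

where $\Gamma$ is given in (5) below. Let $\widehat k$ minimize

$$\operatorname{crit}(k)=\max_{l\le k}\big(\|\widehat\Sigma_k-\widehat\Sigma_l\|-2V_l\big)_++2V_k.\tag{4}$$

The estimator is $\widehat\Sigma=\widehat\Sigma_{\widehat k}$. Its inputs are $\pi$, $\Gamma$ and the constants $A,A'$. The choice $\pi=1$ is always admissible.

## 4 Main Results

Define

$$h(n)=(\log en)^{2/\phi_4+1/\phi_2},\qquad\Gamma=(\log NT)^{1+2/\phi_2+2/\min(\phi_4,\phi_5)}+K\log N,\tag{5}$$

with the exponents of the following assumption.

**Assumption 1.** *There are positive constants $\phi_1,\dots,\phi_5,\underline c,\bar c$ such that:*

*(a) $\{u_t,f_t\}$ is strictly stationary, with strong mixing coefficients $\alpha(l)\le\exp(-\phi_1l^{\phi_2})$ for $l\ge1$. Also $Eu_t=0$ and $Eu_tf_t^\top=0$.*

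*(b) For all $i,j$ and $x>0$, $P(|u_{it}|>x)\le2\exp(-\phi_3x^{\phi_4})$ and $P(|f_{jt}|>x)\le2\exp(-\phi_3x^{\phi_5})$.*

*(c) The eigenvalues of $\Sigma$ lie in $[\underline c,\bar c]$, and those of $\operatorname{Cov}(f_t)$ are at least $\underline c$.*

*(d) $K\le N$ and $\Gamma\le\sqrt T$.*

**Remark:** Parts (a)–(c) hold in the setting of Ge et al. In particular, only the tails of individual coordinates are restricted. Part (d) replaces their growth conditions. It likewise bounds $\log N$ by a power of $T$, but the exponent differs.

### 4.1 A Benchmark without the Network

**Proposition 1.** *Let $\Sigma\in\mathcal U$ with $\max_i\sigma_{ii}\le\bar c$. If every entry of $\widehat\Sigma^{(1)}$ and $\widehat\Sigma^{(2)}$ is within $t_{\bar k}/2$ of the corresponding entry of $\Sigma$, then*

$$\|\widehat\Sigma_{\bar k}-\Sigma\|\le C(c_0\tau+\zeta).$$

*Under Assumption 1, with $A$ large enough, this event has probability $1-O(1/N)$.*

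**Remark:** This is the argument of Bickel and Levina applied to $\mathcal U$. Its first part is deterministic, so it also applies when both matrices are the full-sample estimator. Hence ordinary thresholding attains (1) whenever the entrywise error is $O(\tau)$.

### 4.2 Upper Bound

**Theorem 1.** *Suppose that Assumption 1 holds, $\Sigma\in\mathcal U$, and the network has quality $(\pi,\eta,\varrho_0,Q)$ with $\varrho_0h(N)\log N\le1$. Take $A$, and then $A'$, large enough in terms of the constants in Assumption 1. With probability $1-O(1/N)$,*

$$\|\widehat\Sigma-\Sigma\|\le C\min\big\{s\tau+\zeta,\ \psi_++\Gamma\psi_+^2\big\},\qquad\psi_+=\psi+\frac{\log N}{\pi\sqrt T},\tag{6}$$

*where $\psi$ is given by (2).*

**Remark:** If $\pi s\ge\log N$, then $\psi_+\le2\psi$. If also $\Gamma\psi=O(1)$, the error is $O_P(\psi)$. When $Q=O(c_0)$, the bound (6) is never of larger order than (1), and the condition $\tau N\varrho_0\to0$ of Ge et al. is not needed. Whenever (6) tends to zero, $\widehat\Sigma$ is positive definite on the same event, and its inverse converges at the same rate.

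**Remark:** For an example, let $N=T$, $c_0\asymp T^{1/3}$, $q=Q=0$, $\lambda\le T^{-2/3}$, $N\varrho_0=c_0$ and $\varrho_1=c_0^{-1/2}$. Up to logarithms, the bounds are as follows.

| Bound | Order |
|---|---|
| Expression (1) | $T^{-1/12}$ |
| Proposition 1, without the network | $T^{-1/6}$ |
| Theorem 1 | $T^{-1/3}$ |

The order $T^{-1/3}$ persists if the network instead finds each large pair with known probability $1/10$. In that case $\pi=1/10$ and $\eta=0$.

### 4.3 Lower Bound and Minimax Rate

**Theorem 2.** *Let $\phi_4\le2$, $\phi_3\le1/8$, $\underline c\le1/2$ and $\bar c\ge2$. Fix $\epsilon\in(0,1/2)$, take $Q=0$, and suppose that*

$$\pi c_0\ge\log N,\qquad c_0\lambda_*^{-q}\le N^{1/2-\epsilon},\qquad c_0\tau+\zeta\to0,\tag{7}$$

*where $\lambda_*^{-q}=1$ if $q=0$. Then*

$$\inf_{\widetilde\Sigma}\ \sup\ P\Big(\|\widetilde\Sigma-\Sigma\|\ge c\min\{c_0\tau+\zeta,\psi\}\Big)\ge\frac17.$$

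*The infimum is over all functions of the data and the network. The supremum is over processes satisfying Assumption 1(a)–(c) with $\Sigma\in\mathcal U$, and over networks of quality $(\pi,\eta,\varrho_0,0)$. The bound remains true if $u_t$ is observed and $P_{ij}=g(|r_{ij}|)$ for a nondecreasing function $g$.*

**Corollary 1.** *Suppose that the conditions of Theorem 2 hold, except that $Q=O(c_0)$, and that $\Gamma(c_0\tau+\zeta)\le1$.*

*(i) The minimax rate in probability is $\min\{c_0\tau+\zeta,\psi\}$. It is attained by $\widehat\Sigma$ if $\varrho_0h(N)\log N\le1$, and by $\widehat\Sigma_{\bar k}$ otherwise.*

*(ii) Without a network, the minimax rate is $c_0\tau+\zeta$.*

*(iii) The rate in (i) is of smaller order than the rate in (ii) if and only if*

$$\zeta=o(c_0\tau),\qquad\eta\to0,\qquad\log\Big(1+\frac{N\varrho_0}{\pi^2c_0^2}\Big)=o(\log N).$$

**Remark:** The three conditions have direct interpretations. The small entries, about which the network says nothing, must be negligible. Detection probabilities must be nearly uniform, although they may be low. Finally, the number of false links per row can exceed the square of the number of true links by at most a factor $N^{o(1)}$.

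With $\pi=1$, the rate of a perfect network is retained whenever

$$N\varrho_0=O\big(c_0h(c_0)\log N\big),\qquad\varrho_1=O\big(\sqrt{h(c_0)/c_0}\big).$$

The factor $h(c_0)$ is needed because Assumption 1 allows rare, persistent shocks common to a group of assets. We do not claim that it is needed for Gaussian data.

## 5 Conclusion

Under the conditions of Corollary 1, an auxiliary network can reduce the operator-norm error by a factor of order up to $\sqrt{c_0/h(c_0)}$, and no more. Formula (2) gives the cost of each kind of network error. We have not proved optimality outside that regime, and a value $\pi<1$ must be supplied to the estimator. Rank-based networks and the finite-sample choice of $A$ and $A'$ are not treated here.

# Appendix

## A Proofs

### A.1 Sampling Errors

We use four published inequalities. The constants in them are absolute.

**(F1)** If $\xi$ depends on the process up to time $t$ and $\xi'$ on the process from time $t+l$, then

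$$|\operatorname{Cov}(\xi,\xi')|\le\min\big\{4\alpha(l)\|\xi\|_{L^\infty}\|\xi'\|_{L^\infty},\ C\alpha(l)^{1/2}\|\xi\|_{L^4}\|\xi'\|_{L^4}\big\}$$

(Ibragimov, 1962; Davydov, 1968).

**(F2)** Let $X_r$ be independent centered vectors in a finite-dimensional normed space, with $\|X_r\|\le U$. Let $v$ be the supremum of $\sum_rE\langle w,X_r\rangle^2$ over the dual unit ball. For $D\ge1$,

$$\Big(E\Big\|\sum_rX_r\Big\|^D\Big)^{1/D}\le C\Big(E\Big\|\sum_rX_r\Big\|+\sqrt{vD}+UD\Big).$$

This is the integrated form of Talagrand's inequality (Klein and Rio, 2005).

**(F3)** Let $X_r$ be independent centered symmetric $N\times N$ matrices, with $\|X_r\|\le U$ and $v=\|\sum_rEX_r^2\|$. For $D\ge\log N$, $(E\|\sum_rX_r\|^D)^{1/D}\le C(\sqrt{vD}+UD)$. This is the integrated matrix Bernstein inequality (Tropp, 2012).

**(F4)** Let $X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $U$. With $v=\max_i\sum_jEX_{ij}^2$,

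$$P(\|X\|>C\sqrt v+x)\le N\exp\{-x^2/(CU^2)\}$$

(Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).

Assumption 1 is in force in this subsection. Let $x_0=(C\log NT)^{1/\min(\phi_4,\phi_5)}$, $v_{it}=u_{it}I_{\{|u_{it}|\le x_0\}}$ and $\Sigma_v=Ev_tv_t^\top$. For large $C$, no coordinate of $u_t$ or $f_t$, $t\le T$, exceeds $x_0$ in absolute value, except with probability $O(1/N)$. By Cauchy–Schwarz, the entries of $\Sigma_v-\Sigma$ are $O((NT)^{-2})$. In particular $\|\Sigma_v\|\le C$.

**Lemma 1.** *Let $\mathcal T$ be an interval of periods and let $w\in\mathbb R^N$ have at most $n$ nonzero entries. For all $i$, all integers $k\ge1$, and $r=2k/(2k-1)$,*

$$\operatorname{Var}\Big(\sum_{t\in\mathcal T}v_{it}\langle w,v_t\rangle\Big)\le C|\mathcal T|\,h(n)^{1/k}\|w\|_r^2.$$

*Proof.* First let $k=1$ and $\|w\|_2=1$. Put $\xi_t=v_{it}\langle w,v_t\rangle$. Then $\|\xi_t\|_{L^4}\le C\|w\|_1\le C\sqrt n$. Splitting according to whether $|u_{it}|$ exceeds $x=C(\log en)^{1/\phi_4}$ gives

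$$E\xi_t^2\le x^2\|\Sigma_v\|+CnP(|u_{it}|>x)^{1/2}\le C(\log en)^{2/\phi_4}.$$

Use this to bound the autocovariances up to lag $C(\log en)^{1/\phi_2}$. At larger lags $l$, (F1) gives the bound $Cn\alpha(l)^{1/2}$, and these terms sum to $O(1)$. This proves the case $k=1$.

For general $k$, let $\|w\|_r=1$ and $\theta=h(n)^{-1/r}$. Write $w=w'+w''$, where $w'$ holds the entries of absolute value above $\theta$. Then $\|w'\|_1\le\theta^{1-r}$ and $\|w''\|_2\le\theta^{1-r/2}$. Apply the case $n=k=1$ to each coordinate of $w'$, and the case $k=1$ to $w''$. The standard deviation is at most

$$C|\mathcal T|^{1/2}\big(\theta^{1-r}+h(n)^{1/2}\theta^{1-r/2}\big)=2C|\mathcal T|^{1/2}h(n)^{1/(2k)}.\qquad\square$$

Write $E^{(a)}=\widehat\Sigma^{(a)}-\Sigma$. Let $\mathcal S$ be the set of large or gray pairs. It has at most $s$ pairs in each row.

**Lemma 2.** *With probability $1-O(1/N)$, for $a=1,2$, all $i$ and $1\le k\le\bar k$,*

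$$\Big(\sum_j|E^{(a)}_{ij}|^{2k}\Big)^{1/(2k)}\le C_1N^{1/(2k)}\sqrt{k/T},\tag{8}$$

$$\Big(\sum_{j:(i,j)\in\mathcal S}|E^{(a)}_{ij}|^2\Big)^{1/2}\le C\big(\sqrt{s/T}+\tau\sqrt{h(s)}\big).\tag{9}$$

*Here $C_1$ depends only on the constants in Assumption 1. Moreover, let $M$ be a symmetric matrix that is a function of the first subsample and has at most $n$ nonzero entries per row. Then, with probability $1-O(1/N)$,*

$$\|M\circ E^{(2)}\|\le C\delta(M),\qquad\delta(M)=\tau\sqrt{h(n)}\,\|M\|_{2,\infty}+\frac\Gamma T\|M\|_{1,\infty}.\tag{10}$$

*This holds simultaneously for any given family of at most $N$ pairs $(M,n)$.*

*Proof.* **Step 1: independent blocks.** Cut a subsample into consecutive blocks $\mathcal T_r$ of length $\ell=\lceil(C\log^2NT)^{1/\phi_2}\rceil$, the last possibly shorter. Assumption 1(d) gives $\ell\le\sqrt T$, so the two subsamples are at least $\ell$ periods apart. Put

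$$Y_r=T_1^{-1}\sum_{t\in\mathcal T_r}(v_tv_t^\top-\Sigma_v).$$

The entries of $Y_r$ are bounded by $U=2\ell x_0^2/T_1$, and

$$U\log N\le C\Gamma/T\le C/\sqrt T.\tag{11}$$

Let $S$ be the sum of the $Y_r$ over odd $r$; even $r$ are treated in the same way. Let $S^*$ be the corresponding sum of mutually independent copies, taken independent of the data.

Let $D\le8\log N$. Consider a product of $D$ entries of the odd blocks. For the second subsample, allow an extra factor that is a function of the first subsample and is bounded by $T^D$. Group the factors by block and apply (F1) at most $D$ times. Passing to the independent copies changes the expectation by at most $4D\alpha(\ell)T^D$. For a sum of at most $(NT)^D$ such products, the change is therefore at most

$$4D\alpha(\ell)(NT^2)^D\le(NT)^{-D},\tag{12}$$

if the constant in $\ell$ is large enough.

**Step 2: rows.** Fix $i$, a set $J$ of at most $n$ columns, and $k\le\bar k$. By Lemma 1, (11) and the scalar case of (F2), $\|S^*_{ij}\|_{L^{2k}}\le C\sqrt{k/T}$. Hence $E\|S^*_{iJ}\|_{2k}\le Cn^{1/(2k)}\sqrt{k/T}$.

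Choose a multiple $D$ of $2k$ in $[5\log N,8\log N]$. Apply (F2) in $\ell_{2k}$. The summands have norm at most $n^{1/(2k)}U$, and $v\le Ch(n)^{1/k}/T$ by Lemma 1. Thus

$$\big(E\|S^*_{iJ}\|_{2k}^D\big)^{1/D}\le C\big(n^{1/(2k)}\sqrt{k/T}+h(n)^{1/(2k)}\tau\big).\tag{13}$$

The quantity $\|S_{iJ}\|_{2k}^D$ is a polynomial covered by (12), so (13) also holds for $S$. By Markov's inequality, $\|S_{iJ}\|_{2k}$ is bounded by a constant times the right side of (13), except with probability $N^{-5}$.

Taking $k=1$ and $n=s$ gives (9) for $S$. Taking $n=N$ gives (8) for $S$, because $h(N)\le C\sqrt N$ and $\log N\le2kN^{1/(2k)}$ imply $h(N)^{1/k}\log N\le CkN^{1/k}$.

**Step 3: weighted matrices.** Put $M'=M/\delta(M)$, with $M'=0$ if $M=0$. Its entries are bounded by $T$. Treat $M'$ as fixed. For a unit vector $w$, Lemma 1 gives

$$E\|(M'\circ S^*)w\|_2^2\le\frac{Ch(n)}T\sum_{i,j}(M'_{ij})^2w_j^2\le\frac{Ch(n)}T\|M'\|_{2,\infty}^2.$$

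Each summand of $M'\circ S^*$ has norm at most $U\|M'\|_{1,\infty}$. For even $D\in[5\log N,8\log N]$, (F3) and (11) give $E\operatorname{tr}(M'\circ S^*)^D\le NC^D$.

Average over $M'$ and apply (12) to obtain $E\operatorname{tr}(M'\circ S)^D\le NC^D+1$. By Markov's inequality, $\|M'\circ S\|\le C$ except with probability $N^{-5}$. This is (10) for $S$.

**Step 4: residuals.** Within a subsample,

$$\widehat\Sigma^{(a)}=T_1^{-1}\sum_tu_tu_t^\top-\bar u\bar u^\top-\widehat\Sigma_{uf}\widehat\Sigma_f^{-1}\widehat\Sigma_{uf}^\top,$$

where $\widehat\Sigma_{uf}$ and $\widehat\Sigma_f$ are centered sample covariances. The case $n=k=1$ of Step 2 uses only the tail, mixing and growth conditions. It therefore applies to products of two coordinates of $(u_t,f_t,1)$.

With probability $1-O(1/N)$, all entries of $\bar u$, $\widehat\Sigma_{uf}$ and $\widehat\Sigma_f-\operatorname{Cov}(f_t)$ are then $O(\tau)$. Since $K\tau\le(\log N)^{-1/2}$, we have $\|\widehat\Sigma_f^{-1}\|\le C$. Consequently $E^{(a)}$ differs from the sum of all the blocks by at most $C(K+1)\tau^2\le C\Gamma/T\le C/\sqrt T$ in each entry. This remainder is absorbed in (8)–(10). A union bound completes the proof. $\square$

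### A.2 Proof of Proposition 1

If $0<|r_{ij}|\le\lambda$, then $\min(|r_{ij}|,\tau)\le|r_{ij}|^q\lambda_*^{1-q}$. Hence

$$\sum_{j:|r_{ij}|\le\lambda}\min(|\sigma_{ij}|,\tau)\le C\zeta.\tag{14}$$

If $H_{ij}=1$, then $|\sigma_{ij}|\ge t_{\bar k}/2$ and the error in that entry is at most $t_{\bar k}/2$. If $H_{ij}=0$, the error is $|\sigma_{ij}|\le3t_{\bar k}/2$. In both cases it is at most $C\min(|\sigma_{ij}|,\tau)$. Summing over a row proves the bound.

Now take $A\ge\max(2eC_1,2)$. Then (8) with $k=\bar k$ gives $\max_{i,j}|E^{(a)}_{ij}|\le t_{\bar k}/2$, which proves the last claim. $\square$

### A.3 Proof of Theorem 1

Work on the event of Lemma 2, with $A$ as above. Then $H_{ii}=1$. Whenever $H_{ij}=0$, both $|\sigma_{ij}|$ and $|\widehat\sigma^{(2)}_{ij}|$ are at most $C\tau$.

A row contains at most $c_0$ gray pairs with $|r_{ij}|>\lambda$, and each has $\min(|\sigma_{ij}|,\tau)\le C\lambda_*$. Together with (14), this gives

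$$\sum_{j:(i,j)\text{ not large}}\min(|\sigma_{ij}|,\tau)\le C\zeta.\tag{15}$$

Define $\bar d_k$ like $d_k$, with $P_{ij}$ in place of $\widehat L_{ij}$. Given the data, each row sum in $d_k$ has independent summands in $[0,C\log N]$. By Bernstein's inequality it differs from its mean by at most half that mean plus $C\log^2N$, except with probability $2N^{-3}$. We may therefore assume that

$$c\bar d_k\le d_k\le C\bar d_k\qquad(k<\bar k).\tag{16}$$

**Step 1: the error of each candidate.** Let $W_k=H+\pi^{-1}P\circ F_k$, where $P=[P_{ij}]$. This matrix is a function of the first subsample, and its entries lie in $[0,1]$. Write

$$\widehat\Sigma_k-\Sigma=\underbrace{\pi^{-1}(\widehat L-P)\circ F_k\circ\widehat\Sigma^{(2)}}_{\mathrm I}+\underbrace{W_k\circ E^{(2)}}_{\mathrm{II}}+\underbrace{W_k\circ\Sigma-\Sigma}_{\mathrm{III}}.$$

Given the data, term I has independent centered entries bounded by $C\tau/\pi$. The variances in any row sum to at most $\bar d_k/(\pi^2T)$. By (F4) and $\bar d_k\ge\log^2N$, except with probability $N^{-2}$,

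$$\|\mathrm I\|\le C\pi^{-1}\sqrt{\bar d_k/T}.$$

For term II, split $W_k$ into three parts.

- Its restriction to $\mathcal S$ contributes at most $C(\tau\sqrt{sh(s)}+\Gamma s/T)$, by (10) with $n=s$.
- The restriction of $H$ to small pairs contributes at most $C\zeta$. This follows from (15), since $|E^{(2)}_{ij}|\le C\min(|\sigma_{ij}|,\tau)$ when $H_{ij}=1$.
- Let $M$ be the restriction of $\pi^{-1}P\circ F_k$ to small pairs. Then $\|M\|_{2,\infty}^2\le\varrho_0\bar d_k/\pi^2$ and $\|M\|_{1,\infty}\le\bar d_k/\pi$. By (10) with $n=N$ and the condition $\varrho_0h(N)\log N\le1$, it contributes at most $C\pi^{-1}(\sqrt{\bar d_k/T}+\Gamma\bar d_k/T)$.

Term I and the third part of II vanish when $k=\bar k$.

We bound term III by its absolute row sums. It vanishes where $H_{ij}=1$. Pairs that are not large contribute at most $C\zeta$, by (15). Large pairs with $F_{k,ij}=1$ contribute at most $C\eta s\tau$, by Definition 1(c). The remaining large pairs have $|\widehat\sigma^{(1)}_{ij}|<t_k$, which requires $k\ge1$. For these, $|\sigma_{ij}|\le t_k+|E^{(1)}_{ij}|$. By Cauchy–Schwarz and (9), they contribute at most $C(s\sqrt{k/T}+\tau\sqrt{sh(s)})$.

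By (16), for large $A'$ and all $k$ we obtain

$$\|\widehat\Sigma_k-\Sigma\|\le V_k+b_k,\qquad b_k=C\Big(\tau\sqrt{sh(s)}+\frac{\Gamma s}T+\eta s\tau+s\sqrt{\frac kT}+\zeta\Big).\tag{17}$$

**Step 2: the selection rule.** The sequence $V_k$ is nonincreasing and $b_k$ is nondecreasing. For $l\le k$, (17) gives $\|\widehat\Sigma_k-\widehat\Sigma_l\|\le2V_l+2b_k$. Hence $\operatorname{crit}(k)\le2(b_k+V_k)$.

Whichever of $k$ and $\widehat k$ is larger, (4) gives

$$\|\widehat\Sigma_{\widehat k}-\widehat\Sigma_k\|\le\operatorname{crit}(\widehat k)+\operatorname{crit}(k)\le2\operatorname{crit}(k).$$

Therefore

$$\|\widehat\Sigma-\Sigma\|\le5\min_k(b_k+V_k).\tag{18}$$

Since $h(s)\le Cs$ and $\Gamma\le\sqrt T$, the choice $k=\bar k$ gives the first bound in (6).

**Step 3: the size of $V_k$.** Pairs in $\mathcal S$ contribute at most $C\pi s\log N$ to $\bar d_k$. By (15), a row has at most $C\sqrt T\zeta$ small pairs with $|\sigma_{ij}|\ge T^{-1/2}$. They contribute at most $C\varrho_0\sqrt T\zeta\log N$.

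For any other small pair and $k\ge1$, $F_{k,ij}=1$ forces $|E^{(1)}_{ij}|\ge t_k/2$. By (8), there are at most $N(2C_1/A)^{2k}\le Ne^{-2k}$ such pairs in a row. This count also holds for $k=0$. Each such pair contributes at most $\varrho_0(3+2T|E^{(2)}_{ij}|^2)$. Since (8) gives $\sum_jT^2|E^{(2)}_{ij}|^4\le CN$, Cauchy–Schwarz bounds their total by $CN\varrho_0e^{-k}$.

Put $m=N\varrho_0/\pi^2$. Because $\varrho_0\le\pi$,

$$\frac1\pi\Big(\frac{\varrho_0\zeta\log N}{\sqrt T}\Big)^{1/2}\le\zeta+\frac{\log N}{\pi\sqrt T}.$$

Combining these estimates with (16),

$$\frac1\pi\sqrt{\frac{d_k}T}\le C\Big(\tau\sqrt{\frac s\pi}+\sqrt{\frac{me^{-k}}T}+\zeta+\frac{\log N}{\pi\sqrt T}\Big).\tag{19}$$

Take $k=0$ if $m\le s^2$, and $k=\lceil\log(m/s^2)\rceil$ otherwise. If this $k$ is at least $\bar k$, then $\psi\ge c(s\tau+\zeta)$ and the first bound suffices. Otherwise,

$$s\sqrt k+\sqrt{me^{-k}}\le Cs\sqrt{\log(1+m/s^2)}.$$

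So (19) is at most $C\psi_+$, and $V_k\le C(\psi_++\Gamma\psi_+^2)$. The same bound holds for $b_k$, because $s/T\le\psi^2$. Now (18) completes the proof. $\square$

### A.4 Proof of Theorem 2

Here $s=c_0$. We let $u_t$ be observed. Adding i.i.d. factors independent of $u_t$ gives no information about $\Sigma$.

Four of the five lower bounds use one prior. Let $n=\lfloor N/2\rfloor$ and

$$\Sigma=I+\mu\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad X\in\{0,1\}^{n\times n},$$

with one further independent coordinate if $N$ is odd. The data are i.i.d. $N(0,\Sigma)$. If $\Sigma$ is not positive definite, use $N(0,I)$ instead; such outcomes will be discarded.

Draw independent fair bits $\gamma_1,\dots,\gamma_n$. Given these, each position $(i,j)$ of $X$ independently receives a type, which determines $X_{ij}$ and the law of $\widehat L_{i,n+j}$.

| Type | Probability | $X_{ij}$ | Link probability |
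|---|---|---|---|
| seen | $a_{\gamma_i}$ | 1 | 1 |
| missed | $a_*$ | 1 | 0 |
| extra | $\gamma_ip$ | 1 | $\omega_1$ |
| null | the remainder | 0 | $\omega_0$ |

All other pairs are linked independently with probability $\omega_0$. Assume $a_0\le a_1$ and $p>0$, and put $\kappa=n(a_1+a_*+p)$. Let $\chi=(\omega_1-\omega_0)^2/\{\omega_0(1-\omega_0)\}$, with $\chi=0$ if $\omega_0=\omega_1$.

**Lemma 3.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $\bar s\in[\log N,n]$ be an integer with $\bar s\mu\le1/32$. Suppose that*

$$\kappa\le\min\{e^{-3}\bar s,\ c_1(np)^2\},\qquad n(a_1-a_0)^2\le c_1a_0,\qquad np^2(1+\chi)e^{16T\mu^2}\le c_1.\tag{20}$$

*Then, for every estimator $\widetilde\Sigma$, the following event has probability at least $1/6$: all rows and columns of $X$ have fewer than $\bar s$ ones, and $\|\widetilde\Sigma-\Sigma\|\ge np\mu/8$.*

*Proof.* By Chernoff's bound, a given row or column has $\bar s$ or more ones with probability at most $(e\kappa/\bar s)^{\bar s}\le N^{-2}$, conditionally on any values of the bits. So the condition on $X$ fails with probability $o(1)$.

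**Step 1: disclosure.** Fix $i$. Disclose all other rows of $X$, all links outside row $i$ of the block, and the seen and missed positions in row $i$. The laws of the disclosed information under $\gamma_i=1$ and $\gamma_i=0$ are equal if $a_1=a_0$. Otherwise their $\chi^2$ divergence is at most

$$\{1+2(a_1-a_0)^2/a_0\}^n-1\le e^{2c_1}-1.$$

Condition on the disclosed information, and let $\Sigma_0$ be the matrix built from the disclosed entries. Apart from probability $o(1)$, it has fewer than $\bar s$ nonzero off-diagonal entries per row. Then $\Omega=\Sigma_0^{-1}$ satisfies $\|\Omega\|_{1,\infty}\le2$.

If $\gamma_i=0$, the covariance is $\Sigma_0$. If $\gamma_i=1$, it is $\Sigma_0+\Delta_\xi$, where $\Delta_\xi=\mu(e_i\xi^\top+\xi e_i^\top)$ and $\xi\in\{0,1\}^N$ marks the extra positions. The coordinates of $\xi$ are independent, each equal to one with probability at most $2p$. The number of ones $|\xi|$ is below $\bar s$ with probability $1-o(1)$.

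**Step 2: a second moment bound.** For $|\xi|<\bar s$, let $\Lambda_\xi$ be the likelihood ratio of the data and the undisclosed links, relative to $\gamma_i=0$. All covariance matrices involved are within $1/16$ of $I$. Gaussian integration gives

$$E_0\Lambda_\xi\Lambda_{\xi'}=(1+\chi)^{\xi^\top\xi'}\det(I-\Omega\Delta_\xi\Omega\Delta_{\xi'})^{-T/2}.$$

The matrix $\Omega\Delta_\xi\Omega\Delta_{\xi'}$ has rank at most two. Its trace is $2\mu^2\xi^\top G\xi'$, where $G=\Omega_{ii}\Omega+\Omega e_ie_i^\top\Omega$. The product of its two possibly nonzero eigenvalues is $\mu^4\det([e_i,\xi]^\top\Omega[e_i,\xi'])^2\ge0$. Hence the determinant is at least $1-2\mu^2\xi^\top|G|\xi'$, where $|G|$ is the entrywise absolute value.

The symmetric matrix $|G|$ has row sums at most $8$. Thus $w=|G|\xi'/8$ has entries in $[0,1]$ that sum to at most $|\xi'|$. Also $16\mu^2\xi^\top w\le1/2$. With $\theta=16T\mu^2$, it follows that

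$$E_0\Lambda_\xi\Lambda_{\xi'}\le(1+\chi)^{\xi^\top\xi'}e^{\theta\xi^\top w}.$$

By convexity, $(1+\chi\xi'_j)e^{\theta w_j}-1\le e^\theta(\chi\xi'_j+w_j)$. So the average of the right side over $\xi$ is at most $e^{y|\xi'|}$, where $y=2p(1+\chi)e^\theta$.

Conditions (20) give $np\ge1/c_1$ and $npy\le2c_1$, so $y\le1$ for small $c_1$. Averaging over an independent $\xi'$ yields at most $\exp\{2np(e^y-1)\}\le e^{8c_1}$.

Hence $\Lambda=E_\xi[\Lambda_\xi I_{\{|\xi|<\bar s\}}]$ has $E_0\Lambda=1-o(1)$ and $E_0\Lambda^2\le e^{8c_1}$. Together with Step 1, this bounds the total variation distance between the two laws of all the information by $C\sqrt{c_1}+o(1)$. For small $c_1$, every test of $\gamma_i$ errs with probability at least $0.45$.

**Step 3: from tests to the operator norm.** Let $R_i=\sum_jX_{ij}$ and $\widetilde R_i=\mu^{-1}\sum_{j\le n}\widetilde\sigma_{i,n+j}$. The two conditional means of $R_i$ differ by at least $np$. Its conditional variances are at most $\kappa\le c_1(np)^2$.

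Test $\gamma_i$ by choosing the conditional mean nearer to $\widetilde R_i$. By Chebyshev's inequality and Step 2,

$$P(|\widetilde R_i-R_i|\ge np/4)\ge0.45-16c_1\ge0.4.$$

With probability at least $1/5$, this error therefore occurs in at least $n/4$ rows. On that event,

$$\|\widetilde\Sigma-\Sigma\|\ge\mu\|\widetilde R-R\|_2/\sqrt n\ge np\mu/8.\qquad\square$$

We now prove the theorem. Put $m'=\min(N,N\varrho_0/\pi^2)$ and $\Phi=s\sqrt{\log(1+m'/s^2)/T}$. If $m'=N$, then $\Phi\ge cs\tau$ by (7). Hence

$$\min\{s\tau+\zeta,\psi\}\le C\max\big\{\zeta,\ \tau\sqrt{sh(s)},\ \Phi,\ \eta s\tau,\ \tau\sqrt{s/\pi}\big\}.$$

It suffices to treat each of the five terms. A term needs no separate argument when it is bounded by a constant times one already treated. Put $\mu_1=\sqrt\epsilon\,\tau/4$. If $\mu\le\mu_1$, $\chi=0$ and $np=O(N^{1/2-\epsilon})$, the last condition in (20) holds, because its left side is $O(N^{-\epsilon})$.

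**Small entries.** Suppose $\lambda>0$, since otherwise $\zeta=0$. Take

$$\mu=\min(\lambda,\mu_1),\qquad\bar s=\lfloor s\mu^{-q}\rfloor,\qquad np=e^{-3}\bar s,$$

and $a_0=a_1=a_*=\omega_0=\omega_1=0$. By (7), $s\le\bar s\le CN^{1/2-\epsilon}$ and $\bar s\mu\le\zeta\to0$, so Lemma 3 applies. The retained matrices belong to $\mathcal U$, and the network corresponds to $g(x)=\pi I_{\{x>\lambda\}}$. The lower bound is $c\bar s\mu\ge c\zeta$.

**The term $\tau\sqrt{sh(s)}$.** If $\lambda>\tau$, this term is at most $C\zeta$. Suppose $\lambda\le\tau$. Form $\lfloor N/s\rfloor$ groups of $s$ coordinates, and put

$$z=(\log s)^{1/\phi_4},\qquad\ell=\Big\lceil\Big(\frac{\log s}{4\phi_1}\Big)^{1/\phi_2}\Big\rceil,\qquad\theta_0=\frac1{2\sqrt sz^2},\qquad\delta=\frac{\tau z\sqrt{\ell s}}{10}.$$

Then $\delta\asymp\tau\sqrt{sh(s)}\le Cs\tau\to0$.

Take mutually independent variables $J_t\sim\operatorname{Ber}(1/(\ell\sqrt s))$, $Z_{ta}\sim\operatorname{Ber}(\theta_a)$, uniform signs $\varepsilon_{ta}$ and $\xi_{it}\sim N(0,1)$, where $\theta_a\in[\theta_0,2\theta_0]$. For $i$ in group $a$, set

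$$u_{it}=\xi_{it}+z\,\varepsilon_{ta}\max_{0\le l<\ell}J_{t-l}Z_{t-l,a}.$$

Leftover coordinates are $\xi_{it}$. The process is stationary and centered. Its covariance is block diagonal, with blocks $I+z^2\nu(\theta_a)\mathbf 1\mathbf 1^\top$, where

$$\nu(\theta)=1-\{1-\theta/(\ell\sqrt s)\}^\ell.$$

On $[0,2\theta_0]$ we have $1/(2\sqrt s)\le\nu'\le1/\sqrt s$. Thus $1/(4s)\le z^2\nu(\theta_a)\le1/s$. The spectrum lies in $[1,2]$, and correlations within a group are at least $1/(8s)>\lambda$. So $\Sigma\in\mathcal U$, and the law of the network with $g(x)=\pi I_{\{x>\lambda\}}$ does not depend on the $\theta_a$.

We check the tail and mixing conditions. Since $\nu(\theta_a)\le1/s=\exp(-z^{\phi_4})$, for $x\ge1$,

$$P(|u_{it}|>x)\le e^{-x^2/8}+s^{-1}I_{\{x<2z\}}\le2\exp(-x^{\phi_4}/8).$$

For $x<1$ the tail condition is trivial.

At lags $l\ge\ell$ we have $\alpha(l)=0$. For $1\le l<\ell$, replace $J_t$ by zero for $t\le0$ in the definition of $(u_t)_{t\ge l}$. This makes the future independent of the past, and changes it with probability at most $s^{-1/2}$. Hence

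$$\alpha(l)\le2s^{-1/2}\le s^{-1/4}\le\exp(-\phi_1l^{\phi_2}).$$

Under hypothesis $a$, let $\theta_a=(1+\delta)\theta_0$ and let all other groups have parameter $\theta_0$. The covariance matrices of two hypotheses are at least $\delta/4$ apart.

The data depend on the $Z_{ta}$ only through the products $J_tZ_{ta}$ at fewer than $2T$ dates. The Kullback–Leibler divergence from the model with all parameters equal to $\theta_0$ is therefore at most

$$2T\cdot\frac{2\theta_0\delta^2}{\ell\sqrt s}=\frac{\log N}{50}.$$

There are at least $\sqrt N$ hypotheses. By Fano's inequality, the error is at least $\delta/8$ with probability at least $1/2$ under one of them.

The last three terms use Lemma 3 with $\bar s=s$ and $\mu\le\tau$. If $\mu\le\lambda$, then $np\mu\le s\lambda_*\le\zeta$ and there is nothing to prove. We may thus assume $\mu>\lambda$. All nonzero entries are then large, and the retained matrices belong to $\mathcal U$.

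**False links.** If $m'\le s$, then $\Phi\le\sqrt{s/T}$, which is already covered. Otherwise take $a_0=a_1=a_*=0$, $\omega_1=\pi$ and $\omega_0=\min(\varrho_0,1/2)$. This corresponds to $g=\omega_0$ on $[0,\lambda]$ and $g=\pi$ above $\lambda$. We have $1+\chi\le1+4\pi^2/\varrho_0\le5N/m'$.

Let $x=\min(s,\sqrt{m'})\ge\sqrt s$, and set

$$np=c_2x,\qquad16T\mu^2=\log(1+m'/x^2).$$

The last expression in (20) is at most $30c_2^2$. So (20) holds for a small constant $c_2$, and $np\mu\ge c\Phi$.

**Uniformly missed links.** The term $\tau\sqrt{s/\pi}$ needs an argument only when $\pi$ is below a small constant. Take $\mu=\mu_1$, $\omega_0=\omega_1=0$, $p_0=s/(100n)$ and $\delta'=\sqrt{c_1/(\pi s)}$. Set

$$a_0=p_0\pi,\qquad a_1=(1+\delta')p_0\pi,\qquad a_*=p_0(1-\pi),\qquad p=\delta'p_0(1-\pi).$$

Given $X$ and the bits, nonzero entries are linked independently with probability $\pi$. We have $\kappa\le s/50$, $n(a_1-a_0)^2/a_0=c_1/100$ and $np\asymp\sqrt{s/\pi}$. Thus (20) holds for small $\pi$, and $np\mu\ge c\tau\sqrt{s/\pi}$.

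**Unevenly missed links.** The term $\eta s\tau$ needs an argument only when $\eta\sqrt s$ exceeds a large constant. With the same $\mu$, $\omega_0$, $\omega_1$ and $p_0$, set

$$a_0=a_1=p_0\pi,\qquad a_*=p_0(1-\pi),\qquad p=\eta p_0.$$

Given $X$ and the bits, nonzero entries in row $i$ are linked independently. The link probability is $\pi$ if $\gamma_i=0$, and $\pi/(1+\eta)\ge\pi(1-\eta)$ if $\gamma_i=1$. So the network has the required quality. Conditions (20) hold, and $np\mu\ge c\eta s\tau$.

In this last construction, the link probability is not yet a function of $|r_{ij}|$. Replace $\mu$ by $\mu'>\mu$ in the rows with $\gamma_i=0$. Let $g$ equal $0$ on $[0,\lambda]$, $\pi/(1+\eta)$ on $(\lambda,\mu]$, and $\pi$ above $\mu$.

For fixed $N$ and $T$, there are finitely many retained matrices. As $\mu'\downarrow\mu$, they converge to the original ones, and the laws of the data converge in total variation. For $\mu'$ close enough to $\mu$, every estimator therefore has error at least $np\mu/9$ on the retained matrices with probability at least $1/7$. $\square$

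### A.5 Proof of Corollary 1

The condition $\Gamma(c_0\tau+\zeta)\le1$ implies $\Gamma\le\sqrt T$. Since $Q=O(c_0)$, replacing $s$ by $c_0$ changes $\psi$ by at most a constant factor. Theorem 2 thus gives the lower bound in (i).

For the upper bound, $\pi s\ge\log N$ gives $\psi_+\le2\psi$. If $\psi\le c_0\tau+\zeta$, then $\Gamma\psi\le1$. So Theorem 1 gives the stated rate when $\varrho_0h(N)\log N\le1$.

In the opposite case, (7) implies $N\varrho_0/(\pi s)^2\ge N^\epsilon$. Then $\psi\ge c(c_0\tau+\zeta)$, and Proposition 1 gives the rate.

For (ii), the upper bound is Proposition 1. The lower bound is Theorem 2 with $\eta=1$, which applies in particular to estimators that ignore the network.

For (iii), the first term of (2) is $o(c_0\tau)$, because $\pi c_0\to\infty$ and $h(c_0)=o(c_0)$. The other three terms are all $o(c_0\tau+\zeta)$ exactly when the three stated conditions hold. $\square$
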